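# A Unique-Games-optimal approximation algorithm for two-stage stochastic bipartite matching with minor-free scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the two-stage stochastic maximum-weight matching problem on bipartite graphs. Suppose that, in each scenario, the edges of positive weight form a forest, a planar graph, or a graph with no $K_h$ minor for a fixed $h$. The first-stage graph may be any bipartite graph. For each such class we identify a constant $\alpha\in[\frac34,\frac45]$ and give a polynomial-time factor $\alpha-\varepsilon$ approximation algorithm. Assuming the Unique Games Conjecture, we prove that factor $\alpha+\varepsilon$ is $\mathcal{NP}$-hard. The constant is given by a variational formula, not in closed form. For bipartite instances with unrestricted scenarios, we give a randomized factor $\frac34$ algorithm and show, under the same conjecture, that factor $\frac45+\varepsilon$ is $\mathcal{NP}$-hard.

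*Keywords:* Stochastic programming; Approximation algorithms; Matching; Semidefinite programming; Unique games

## 1. Introduction

Let $G=(V,E)$ be a bipartite graph. Each edge $e$ has a first-stage weight $c_e\ge0$ and a weight $d_e^s\geq 0$ in each scenario $s=1,\ldots,r$. Scenario $s$ occurs with probability $p_s$, and all data are rational and explicitly listed. One matching is chosen before the scenario is known, and it is extended afterwards. This gives the two-stage stochastic matching problem of Kong and Schaefer (2006):

$$\max\Big\{cx+\sum_{s=1}^r p_sd^sy^s\ \Big|\ x(\delta(v))+y^s(\delta(v))\le1\ \ \forall v,s;\ \ x,y^s\in\{0,1\}^E\Big\}.\tag{1}$$

Kong and Schaefer proved that (1) is $\mathcal{NP}$-hard. They obtained factor $\frac12$, even on general graphs, by using only the better of the two stages. They also asked where the line between easy and hard stochastic problems lies. For (1), a precise form of this question is: what is the best factor attainable in polynomial time?

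Escoffier et al. (2010) proved APX-hardness and improved the factor to $r/(2r-1)$, which tends to $\frac12$. Katriel et al. (2008) studied related variants. Better factors are known for vertex arrivals, where only one side of $G$ is shared by the two stages (Feng et al., 2021). For that model with edge weights, Pollner et al. (2025) obtained $2\sqrt2-2$. This equals the integrality gap of the linear relaxation, but such a gap does not limit other algorithms. Zhou et al. (2027) studied the matroid analogue of (1) and proved hardness beyond $\frac45$ for binary matroids.

We answer the question for a wide range of instances, assuming the Unique Games Conjecture (UGC) of Khot (2002). A proof of the UGC has appeared as a preprint (OpenAI, 2026). We keep it as an explicit hypothesis.

The *scenario graph* $G^s$ is formed by the edges with $d_e^s>0$. Call a class $\mathcal G$ of bipartite graphs *admissible* if it contains a single edge, is closed under subgraphs, and satisfies one of the following conditions:

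- the components of its members have bounded size; or
- it excludes some $K_h$ as a minor and is closed under attaching pendant edges.

Forests, planar bipartite graphs and $K_h$-minor-free bipartite graphs are examples. We impose the condition on each scenario separately, so the first-stage graph and the union of the scenario graphs are unrestricted. In the reduction of Kong and Schaefer, every scenario graph is a star.

**Theorem 1.** *For every admissible class $\mathcal G$ there is a constant $\alpha(\mathcal G)\in[\frac34,\frac45]$ such that, for every $\varepsilon>0$, the following hold on bipartite instances whose scenario graphs lie in $\mathcal G$.*

*(a) A deterministic polynomial-time algorithm attains factor $\alpha(\mathcal G)-\varepsilon$.*

*(b) Assuming the UGC, attaining factor $\alpha(\mathcal G)+\varepsilon$ is $\mathcal{NP}$-hard.*

**Theorem 2.** *On arbitrary bipartite instances, a randomized polynomial-time algorithm attains factor $\frac34$ in expectation. Assuming the UGC, factor $\frac45+\varepsilon$ is $\mathcal{NP}$-hard for every $\varepsilon>0$, even if each scenario graph is a single edge. On bipartite instances in which each scenario graph is a matching, a deterministic polynomial-time algorithm attains factor $\frac45$.*

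Theorem 1 is modeled on the results of Raghavendra (2008) and Raghavendra and Steurer (2009) for constraint satisfaction problems. We follow their plan: turn a badly rounded semidefinite solution into a reduction, and round by projection and enumeration. Raghavendra and Tan (2012) and Ghoshal and Lee (2023) studied such problems with a cardinality constraint.

Those results do not cover (1), whose first stage is a matching problem of unbounded size. A reduction must encode that stage as an ordinary matching problem, with no loss in the factor. We do so with a Hamming graph. Matchings along a single coordinate can realize any pattern of unmatched vertices with the right marginals. Matchings with no influential coordinate must, after smoothing, approximately satisfy the matching constraints point by point. Graphs with many large matchings on different vertex sets play a related role in the communication bounds of Goel et al. (2012).

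Section 2 gives the reduction and an example. Section 3 gives the algorithm. Section 4 proves the explicit factors, and Section 5 states what remains open.

## 2. The complexity of approximating two-stage stochastic matching

Let $V_s$ be the vertex set of $G^s$. For $A\subseteq V$, let $\nu_s(A)$ be the maximum weight, under $p_sd^s$, of a matching inside $A$. We identify sets with their indicator vectors. A first-stage matching $M$ has value

$$\operatorname{val}(M)=c(M)+\sum_s\nu_s(V\setminus V(M)).$$

Write $\mathrm{OPT}$ for the optimal value. The two myopic values $z_1=\max_Mc(M)$ and $z_2=\sum_s\nu_s(V)$ are at most $\mathrm{OPT}$.

Only the products $p_sd^s$ matter. We may therefore specify the scenarios as a list of weighted graphs, and we may split a scenario into its components. An instance is *$k$-small* if $|V_s|\le k$ for all $s$.

For $q\in[0,1]^V$, let $Q_s(q)=\mathbb E\,\nu_s(A)$, where $A$ contains each $v$ independently with probability $q_v$. For a fractional matching $x$, put

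$$F(x)=cx+\sum_sQ_s\big((1-x(\delta(v)))_{v\in V}\big).$$

The first lemma applies pipage rounding (Ageev and Sviridenko, 2004; Gandhi et al., 2006).

**Lemma 1.** *Let $x$ be a fractional matching whose support is a forest. In polynomial time one can sample a matching $M$ with $\mathbb E\operatorname{val}(M)\ge F(x)$. On $k$-small instances with $k$ fixed, one can find $M$ with $\operatorname{val}(M)\geq F(x)$ deterministically.*

**Proof.** Shapley (1962) proved that, for distinct $u,v\notin A$, the quantity

$$\nu_s(A\cup\{u,v\})-\nu_s(A\cup\{u\})-\nu_s(A\cup\{v\})+\nu_s(A)$$

is nonpositive if $u$ and $v$ are on the same side, and nonnegative otherwise. Hence $\partial^2Q_s/\partial q_u\partial q_v$ has the same signs.

Take a maximal path of fractional edges, and add $t$ and $-t$ alternately along it. The result is a fractional matching as long as its entries lie in $[0,1]$. Only the loads at the two ends change. They move in opposite directions if the ends are on the same side, and in the same direction otherwise. Thus $F$ is convex in $t$.

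Move to an end of the feasible interval, chosen so that $\mathbb Et=0$. An edge becomes integral and the expectation of $F$ does not decrease. Repeat until $x$ is integral. On $k$-small instances we can evaluate $F$ and choose the better end. □

### 2.1. A relaxation and its rounding rules

Fix integers $k\ge2$ and $D\ge20k$, and a $k$-small instance with $\mathrm{OPT}>0$. Put

$$K=D^D,\qquad N=D^22^K,\qquad \eta=2/D,\qquad\rho=1-1/D.$$

Let $m$ be the least integer with $5(k+1)D\sqrt K\rho^m\le1/D$.

**Definition 1.** A *relaxed solution* consists of a vector $x\ge0$ and a probability law $\mu_S$ on $\{0,1\}^S$ for each $S\subseteq V$ with $|S|\le kK$, all rational. We require that:

1. the laws agree on intersections;
2. the matrix indexed by pairs $(S,a)$ with $|S|\le K$ and $a\in\{0,1\}^S$, whose entries are $\mu_{S\cup S'}(\omega_S=a,\ \omega_{S'}=a')$, is positive semidefinite;
3. $x(\delta(v))\le\mu_{\{v\}}(0)$ for every $v$.

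Its value is $z=cx+\sum_s\mathbb E_{\omega\sim\mu_{V_s}}\nu_s(\omega)$.

The label $\omega_v=1$ means that $v$ is kept for the second stage. Conditions 1 and 2 are moment constraints of the kind introduced by Lasserre (2001). Every matching gives a relaxed solution of the same value. In moment coordinates, uniform laws and a small positive $x$ give an interior point of the feasible region. The ellipsoid method therefore finds, in polynomial time, a relaxed solution with

$$z\ge(1-1/D)\,\mathrm{OPT}.\tag{2}$$

We simplify a relaxed solution in three steps.

*Blocks.* Let $b_v=\lceil D\mu_{\{v\}}(0)\rceil/D$. Let $x'$ be a vertex of $\{x'\ge0\mid x'(\delta(v))\le b_v\ \forall v\}$ that maximizes $cx'$. Since $G$ is bipartite, the entries of $x'$ are multiples of $1/D$ and its support is a forest. This forest has maximum degree at most $D$. Root it, group its edges by depth modulo $D$, and delete the group that contributes least to $cx'$. The remaining trees, including isolated vertices, are the *blocks*. Each has at most $K$ vertices. Let $\bar x=(1-\eta)x'$ on block edges and $\bar x=0$ elsewhere. Then $N\bar x$ is integral.

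*Labels.* For a block $B$ and $a\in\{0,1\}^B\setminus\{\mathbf 0\}$, set

$$\bar\mu_B(a)=\big(\lfloor N(1-\eta)\mu_B(a)\rfloor+1\big)/N,$$

and give the remaining mass to $\mathbf0$. Since $2^K/N\le\eta/2$, we have $\bar\mu_B=(1-\eta)\mu_B+\eta\lambda_B$ for a law $\lambda_B$ with $\lambda_B(\mathbf0)\ge\frac12$. All values of $\bar\mu_B$ are positive multiples of $1/N$. For any collection of at most $k$ blocks, define a joint law $\bar\mu$ as follows. Draw their labels from $\mu$. Then, independently for each block $B$, replace its label by a sample from $\lambda_B$ with probability $\eta$.

*Types.* Two blocks have the same *type* if an isomorphism between them preserves sides, $\bar x$ and $\bar\mu$. Identify each block with its type $\tau$ through a fixed such isomorphism. The number of types is bounded in terms of $D$. Let $P_\tau$ be the fractional matching polytope of the tree $\tau$. Let $\chi_\tau$ be a column vector of $n_\tau=2^{|\tau|}-1$ functions that form an orthonormal basis of the mean-zero functions under $\bar\mu_\tau$. Define a matrix $\Sigma$ by

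$$\Sigma_{BB'}=\mathbb E_{\bar\mu}\,\chi_B(\omega_B)\chi_{B'}(\omega_{B'})^\top .$$

**Lemma 2.** *The simplified solution has the following properties.*

*(a) $\bar x(\delta(v))\le\bar\mu(\omega_v=0)$ for every $v$.*

*(b) $c\bar x+\sum_s\mathbb E_{\bar\mu}\nu_s\ge z-(2k+3)\mathrm{OPT}/D$.*

*(c) $\Sigma$ is positive semidefinite.*

**Proof.** For (a), $\bar\mu(\omega_v=0)\ge(1-\eta)\mu_{\{v\}}(0)+1/D\ge(1-\eta)b_v$.

For (b), we have $c\bar x\ge(1-3/D)cx$ and $cx\le z_1$. The labels on $V_s$ are altered with probability at most $2k/D$.

For (c), take a function $g_B$ of the label of each block. Passing from $\mu$ to $\bar\mu$ multiplies covariances between different blocks by $(1-\eta)^2$. Each new variance is at least $1-\eta$ times the old one. Hence

$$\sum_{B,B'}\operatorname{Cov}_{\bar\mu}(g_B,g_{B'})\ge(1-\eta)^2\sum_{B,B'}\operatorname{Cov}_{\mu}(g_B,g_{B'})\ge0,$$

where the last inequality follows from condition 2. □

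Write $\Sigma=UU^\top$, and let $U_B$ consist of the rows belonging to $B$. These rows are orthonormal. Let $\Sigma_s$ be the principal submatrix of $\Sigma$ on the blocks that meet $V_s$.

**Definition 2.** A *rule* consists of an integer $R$ and a polynomial $h_{\tau,e}$ for each type $\tau$ and edge $e$ of $\tau$. The variables are the entries of an $n_\tau\times R$ matrix. Each monomial is a product of at most $m$ entries from distinct columns, and the squared coefficients of each polynomial sum to at most 1. Let $H_\tau$ be the Euclidean projection of $(h_{\tau,e})_e$ onto $P_\tau$.

Let $Z$ be a standard Gaussian matrix with $R$ columns. Let $X$ be the fractional matching that equals $H_\tau(U_BZ)$ on each block $B$ of type $\tau$, and is zero elsewhere. The value of the rule is $\Gamma(h)=\mathbb EF(X)$. Let $\Gamma^*$ be the supremum over all rules, with $R$ unbounded.

By Lemma 1, $\Gamma^*\le\mathrm{OPT}$. We will also use the estimates

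$$\sum_{e\text{ in a block}}c_e\le Dz_1,\qquad |Q_s(q)-Q_s(q')|\le\nu_s(V)\sum_{v\in V_s}|q_v-q'_v|.\tag{3}$$

The first holds because the block edges split into $D$ matchings. The second follows by coupling. Thus a mean absolute error of $t$ in each block edge changes the first-stage term by at most $Dtz_1$, and the term of scenario $s$ by at most $kDt\,\nu_s(V)$.

### 2.2. The reduction

We reduce from the following problem.

**Instance:** Finite sets $J$ and $W$, and a list of triples $(j,w,\pi)$, where $j\in J$, $w\in W$ and $\pi$ is a permutation of $[R]$. A labeling $\Lambda:J\cup W\to[R]$ satisfies a triple if $\pi(\Lambda(j))=\Lambda(w)$.

**Question:** Does some labeling satisfy at least a $1-\beta$ fraction of the triples (*yes*), or does every labeling satisfy at most a $\beta$ fraction (*no*)?

The UGC asserts that for every $\beta>0$ there is an $R$ for which distinguishing these cases is $\mathcal{NP}$-hard. Probabilities below refer to a uniformly random triple. Replacing each $w$ by $\lceil1/\beta\rceil$ copies does not change the best satisfiable fraction. So we may assume that two independent triples with a given $j$ have the same $w$ with probability at most $\beta$.

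**Theorem 3.** *Fix $k$, $D$, a $k$-small instance $I$ and a simplified relaxed solution, with values $\mathrm{OPT}$, $z$ and $\Gamma^*$ as above. For all sufficiently small $\beta$ and every fixed $R$, there is a polynomial-time map from unique games to bipartite instances $I'$ such that*

$$\begin{aligned}\textit{yes}&\ \Longrightarrow\ \mathrm{OPT}(I')\ge z-(3k+4)\mathrm{OPT}/D,\\ \textit{no}&\ \Longrightarrow\ \mathrm{OPT}(I')\le\Gamma^*+3\,\mathrm{OPT}/D.\end{aligned}$$

*Every scenario graph of $I'$ is isomorphic to a scenario graph of $I$.*

We first recall some tools. Let $\Omega$ be a finite probability space and $f:\Omega^R\to\mathbb R$. Write $f^{\le m}$ for the part of degree at most $m$ in the orthogonal decomposition of $f$. Put $L_if=f-\mathbb E_if$, where $\mathbb E_i$ averages over coordinate $i$. The influence $\operatorname{Inf}_i(f)=\|L_if^{\le m}\|_2^2$ is convex in $f$, and $\sum_i\operatorname{Inf}_i(f)\le m\|f\|_2^2$. The operator $T$ that resamples each coordinate with probability $1/D$ multiplies the part of degree $t$ by $\rho^t$.

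*Hypercontractivity* (O'Donnell, 2014, Chapter 10). If all atoms of $\Omega$ have probability at least $1/N$ and $f$ has degree at most $m$, then $\|f\|_4^4\le(9N)^m\|f\|_2^4$.

*Invariance* (Mossel et al., 2010; in this form, Isaksson and Mossel, 2012). Fix $\Omega$, $m$, a Lipschitz function $\Psi:\mathbb R^n\to\mathbb R$ and $\varepsilon>0$. There is a $\theta>0$, independent of $R$, with the following property. Let $h_1,\ldots,h_n$ be functions on $\Omega^R$ of degree at most $m$, variance at most 1 and influences at most $\theta$. Expand them in an orthonormal basis of the mean-zero functions of each coordinate. Replacing these basis functions by independent standard Gaussians changes $\mathbb E\Psi(h_1,\ldots,h_n)$ by at most $\varepsilon$.

**Proof of Theorem 3.** For each type $\tau$, fix a map $\phi_\tau:[N]\to\{0,1\}^\tau$ that sends the uniform law to $\bar\mu_\tau$. We apply it to strings coordinatewise.

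*The first stage.* Create a vertex $(w,\tau,v,\xi)$ for each $w\in W$, type $\tau$, vertex $v$ of $\tau$ and $\xi\in[N]^R$. It lies on the same side as $v$. For each edge $e=uv$ of $\tau$, join $(w,\tau,u,\xi)$ to $(w,\tau,v,\xi')$ whenever $\xi$ and $\xi'$ differ in at most one coordinate. Call this an edge of *kind* $e$. Its weight is $\Pr(w)c_{\tau,e}/N^R$, where $c_{\tau,e}$ is the total weight of the edges corresponding to $e$ in the blocks of type $\tau$.

*The scenarios.* For each scenario $s$ of $I$, consider this experiment.

1. Draw $j$. Draw $R$ independent samples from $\bar\mu$ on the blocks meeting $V_s$. Each such block $B$ receives a string $\omega_B\in(\{0,1\}^B)^R$.
2. Treat each $v\in V_s$ independently. Let $B$ be its block and $\tau$ the type of $B$. Draw $(w,\pi)$ given $j$. Obtain $\omega'$ from $\omega_B$ by resampling each coordinate with probability $1/D$. Choose $\xi$ uniformly subject to $\phi_\tau(\xi_{\pi(i)})=\omega'_i$ for all $i$. Map $v$ to $(w,\tau,v,\xi)$.

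Each outcome in which the map is injective gives a scenario of $I'$. Its graph is the image of $G^s$, and its weights are $p_sd^s$ times the probability of the outcome. All unspecified weights are zero. The instance is bipartite and has polynomial size.

*The yes case.* Let $\Lambda$ satisfy at least a $1-\beta$ fraction of the triples. Fix $w$, $\tau$ and all coordinates of $\xi$ except $i=\Lambda(w)$. This leaves $N$ copies of each vertex of $\tau$, and copies of adjacent vertices are completely joined. By Lemma 2(a), at least $N\bar x(\delta(v))$ copies of $v$ have $\phi_\tau(\xi_i)_v=0$. Using only those copies, choose a matching with $N\bar x_e$ edges of each kind $e$. Doing this everywhere gives first-stage weight $c\bar x$.

Now consider the experiment for $s$. Except with probability at most $k\beta+k^2\beta+k/D$, all drawn triples are satisfied, the map is injective, and coordinate $\Lambda(j)$ is never resampled. In that event, the image of $v$ is unmatched whenever $v$ has label 1 in sample number $\Lambda(j)$. This sample has law $\bar\mu$. If $2k^2\beta\le1/D$, Lemma 2(b) gives the claimed bound.

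*The no case.* Let $M$ be a first-stage matching of $I'$. We may assume that each of its edges has a kind, since the other edges have first-stage weight zero.

For an edge $e$ of $\tau$ and an end $v$ of $e$, let $f^w_{e,v}(\omega)$ be the fraction of the vertices $(w,\tau,v,\xi)$ with $\phi_\tau(\xi)=\omega$ that $M$ covers by an edge of kind $e$. Put

$$f^j_{e,v}(\omega)=\mathbb E_{(w,\pi)\mid j}\,f^w_{e,v}(\pi\omega),\qquad\text{where }(\pi\omega)_{\pi(i)}=\omega_i.$$

These functions are nonnegative, and $\sum_{e\in\delta(v)}f^j_{e,v}\le1$.

For any function $g$, let $\nabla g(\omega)$ be the largest value of $|g(\omega)-g(\omega')|$ over strings $\omega'$ that differ from $\omega$ in at most one coordinate. For $e=uv$, we claim that

$$\big|\mathbb E\,(f^j_{e,u}-f^j_{e,v})g\big|\le\mathbb E\,\nabla g.\tag{4}$$

With $w$ in place of $j$, the expectation on the left equals $N^{-R}\sum\big(g(\phi_\tau\xi)-g(\phi_\tau\xi')\big)$. The sum runs over the edges of $M$ of kind $e$ at $w$. Since $M$ is a matching, each $\xi$ occurs at most once, and the bound follows. Permuting coordinates and averaging gives (4). Taking $g=1$ shows that the two ends of $e$ have the same mean, which we denote by $\bar f^j_e$.

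Given step 1 of the experiment, the images of the vertices are independent. The image of $v\in B$ is unmatched with probability

$$q_v=1-\sum_{e\in\delta(v)}Tf^j_{e,v}(\omega_B).$$

Including the non-injective outcomes only adds nonnegative terms. Hence

$$\operatorname{val}(M)\le\mathbb E_j\Phi_j,\qquad \Phi_j=\sum_{\tau,e}c_{\tau,e}\bar f^j_e+\sum_s\mathbb E\,Q_s(q).\tag{5}$$

Note that $\Phi_j\le z_1+z_2\le2\,\mathrm{OPT}$.

Let $\theta>0$ be a small constant, chosen below independently of $R$ and $\beta$. Call $j$ *influential* if $\operatorname{Inf}_i(f^j_{e,v})>\theta$ for some $i,\tau,e,v$. We bound the probability of this event by the decoding argument of Khot et al. (2007).

Give each influential $j$ such a label $i$. For each $w$, list the coordinates with influence above $\theta/2$ on some $f^w_{e,v}$. The list has length at most $2mn_0/\theta$, where $n_0$ is the number of triples $(\tau,e,v)$. By convexity, a random triple at an influential $j$ has $\pi(i)$ on the list of $w$ with probability at least $\theta/2$. Labeling each $w$ randomly from its list therefore shows that

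$$\Pr(j\text{ is influential})\cdot\frac{\theta^2}{4mn_0}\le\beta.$$

For small $\beta$, influential vertices contribute at most $\mathrm{OPT}/D$ to (5).

Fix a $j$ that is not influential, and omit it from the notation. We show that the two ends of an edge $e=uv$ nearly agree after smoothing. Let $g=(f_{e,u}-f_{e,v})^{\le m}$. Then $\|L_ig\|_2^2\le4\theta$ and $\sum_i\|L_ig\|_2^2\le m$. If $\omega$ and $\omega'$ differ only in coordinate $i$, then

$$|g(\omega)-g(\omega')|^4=|L_ig(\omega)-L_ig(\omega')|^4\le16N\,\mathbb E_i(L_ig)^4(\omega).$$

By (4) and hypercontractivity,

$$\|g\|_2^2\le\mathbb E\,\nabla g\le\Big(16N\sum_i\|L_ig\|_4^4\Big)^{1/4}\le\big(64N(9N)^mm\theta\big)^{1/4}.$$

Choose $\theta$ small enough that this gives $\|g\|_2\le\rho^m$.

For each edge $e$ of $\tau$, choose one end $u$ and set $h_{\tau,e}=(Tf_{e,u})^{\le m}$. Expanded in $\chi_\tau$, these functions form a rule. The $L^2$ distance of $h_{\tau,e}$ from $Tf_{e,u}$ is at most $\rho^m$. Its distance from $Tf_{e,v}$, for the other end $v$, is at most $2\rho^m$.

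At every point, the vector with entries $\min\{Tf_{e,u},Tf_{e,v}\}$ lies in $P_\tau$. Therefore $\|H_\tau-h_\tau\|_2\le3\sqrt K\rho^m$, and for both ends $v$ of every edge $e$,

$$\|H_{\tau,e}-Tf_{e,v}\|_2\le5\sqrt K\rho^m.$$

In $\Phi_j$, replace $Tf_{e,v}$ by $H_{\tau,e}$ and $\bar f_e$ by $\mathbb EH_{\tau,e}$. By (3) and the choice of $m$, this changes $\Phi_j$ by at most $\mathrm{OPT}/D$.

Each resulting term is the expectation of a fixed Lipschitz function of the polynomials of at most $k$ blocks. Apply invariance to each term, with $\Omega$ the joint label space of those blocks. Each $\chi_B$ is a linear image of the basis of $\Omega$. The substitution therefore replaces the vectors $\chi_B$ by Gaussian vectors with the same joint covariance, which is the corresponding submatrix of $\Sigma$. The sum of the terms becomes $\Gamma(h)$.

The number of terms is fixed, so for small $\theta$ the total change is at most $\mathrm{OPT}/D$. Thus $\Phi_j\le\Gamma^*+2\,\mathrm{OPT}/D$, and (5) completes the proof. □

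### 2.3. Example of the reduction

Take the sides $\{a_1,a_2,b_0\}$ and $\{b_1,b_2,a_0\}$. The edges $a_0a_1$, $a_0a_2$, $b_0b_1$ and $b_0b_2$ have first-stage weight 3. There are four equally likely scenarios. Each consists of one edge $a_ib_j$ of weight 8, where $i,j\in\{1,2\}$.

Choosing zero, one or two of the weight-3 edges gives value $8$, $3+4$ or $6+2$, respectively. Hence $\Gamma^*\le\mathrm{OPT}=8$.

For the relaxation, put $x=\frac12$ on the four weight-3 edges. Give $a_0$ and $b_0$ label 0, and give the other four vertices one common, uniformly random label. This is a relaxed solution with $z=6+4=10$.

Let $k=2$ and let $D$ grow. Theorem 3 shows that, under the UGC, factor $\frac45+\varepsilon$ is $\mathcal{NP}$-hard when every scenario graph is a single edge. This proves the hardness statement of Theorem 2.

## 3. An optimal approximation algorithm

Theorem 3 shows that, in the worst case, no algorithm can do much better than the best rule. We now compete with every rule at once. A rule may use arbitrarily many Gaussian columns, but it behaves similarly on blocks whose vectors are close. We can therefore sort the blocks into a bounded number of classes and try all ways of treating each class.

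Let $\ell\ge2^K$ be an integer, chosen below in terms of $k$ and $D$. For each $n<2^K$, fix a finite $1/\ell$-net, in Frobenius norm, of the $n\times\ell$ matrices with orthonormal rows. Let $\Pi$ be a random matrix with $\ell$ columns and four-wise independent uniform entries $\pm\ell^{-1/2}$. It can be drawn from a sample space of polynomial size (Alon et al., 1999).

**Algorithm 1**

INPUT: A $k$-small bipartite instance.

1. Find a relaxed solution satisfying (2). Compute its blocks, their types and the matrices $U_B$.
2. For each $\Pi$ in the sample space, do the following.
   - Compute each $U_B\Pi$ to accuracy $1/\ell$, and let $\hat U_B$ be a nearest net point.
   - Put two blocks in the same class if they have the same type and the same net point.
   - Evaluate $F$ on every fractional matching that is supported on the blocks, is the same on all blocks of a class, and has entries in $\ell^{-1}\mathbb Z$.
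3. Round the best fractional matching found, using Lemma 1.

OUTPUT: The resulting first-stage matching, with an optimal extension in each scenario.

The number of classes is bounded in terms of $k$ and $D$. Hence the algorithm runs in polynomial time when these are fixed.

**Theorem 4.** *For a suitable $\ell=\ell(k,D)$, Algorithm 1 returns a solution of value at least $\Gamma^*-\mathrm{OPT}/D$.*

**Proof.** Let $\hat\Sigma_s$ be the matrix with submatrices $\hat U_B\hat U_{B'}^\top$, where $B$ and $B'$ meet $V_s$. Put

$$\sigma_s=\big\|\Sigma_s^{1/2}\hat\Sigma_s^{1/2}-\Sigma_s\big\|_{\mathrm{op}}.$$

We first show that $\mathbb E_\Pi\sigma_s\to0$ as $\ell\to\infty$, at a rate depending only on $k$ and $D$.

Multiplication by $\Pi$ preserves the inner product of two unit vectors with mean squared error at most $2/\ell$. By the singular value decomposition, an $n\times\ell$ matrix $Y$ is within Frobenius distance $\|YY^\top-I\|_F$ of a matrix with orthonormal rows. Hence $\hat U_B-U_B\Pi$ and $\hat\Sigma_s-\Sigma_s$ tend to zero in probability, uniformly over instances. The matrices $\Sigma_s$ and $\hat\Sigma_s$ are positive semidefinite, with bounded order and bounded entries. The square root is uniformly continuous on such matrices, which proves the claim.

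Fix a rule $h$, and let $Z'$ be a standard Gaussian $\ell\times R$ matrix. Define $\hat X$ to equal $H_\tau(\hat U_BZ')$ on each block $B$ of type $\tau$. For every $\Pi$ and $Z'$, this fractional matching is the same on all blocks of a class. Rounding its entries down to $\ell^{-1}\mathbb Z$ gives one of the candidates in step 2. By (3), this loses at most $(k+1)D\,\mathrm{OPT}/\ell$.

It remains to compare $\mathbb EF(\hat X)$ with $\Gamma(h)$. Both $U_BZ$ and $\hat U_BZ'$ are standard Gaussian matrices, so the expected first-stage terms agree.

Fix $\Pi$ and a scenario $s$. We may couple the inputs of the blocks meeting $V_s$ as $Y=\Sigma_s^{1/2}Z''$ and $\hat Y=\hat\Sigma_s^{1/2}Z''$, with $Z''$ standard Gaussian. Corresponding columns of $Y_B$ and $\hat Y_B$ have a cross-covariance matrix $C$ with $\|C\|_{\mathrm{op}}\le1$ and $\|C-I\|_{\mathrm{op}}\le\sigma_s$. Consequently $\|C^{\otimes t}-I\|_{\mathrm{op}}\le m\sigma_s$ for $t\le m$.

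For $S\subseteq[R]$, let $a_S$ be the coefficient tensor of the monomials of $h_{\tau,e}$ that use exactly the columns in $S$. Different columns are independent, so

$$\mathbb E\big(h_{\tau,e}(Y_B)-h_{\tau,e}(\hat Y_B)\big)^2=2\sum_{|S|\le m}\big\langle a_S,(I-C^{\otimes|S|})a_S\big\rangle\le2m\sigma_s.$$

This bound does not depend on $R$. Projection onto $P_\tau$ does not increase distances, so each edge value has $L^2$ error at most $\sqrt{2Km\sigma_s}$. By (3) and Jensen's inequality,

$$\mathbb E_{\Pi,Z'}F(\hat X)\ge\Gamma(h)-kDz_2\max_s\sqrt{2Km\,\mathbb E_\Pi\sigma_s}.$$

Choose $\ell$ so that the two losses sum to at most $\mathrm{OPT}/D$. The best candidate then has $F$-value at least $\Gamma(h)-\mathrm{OPT}/D$ for every rule $h$. Lemma 1 completes the proof. □

### 3.1. Scenario graphs of unbounded size

To pass from small scenarios to an admissible class, we bound the degrees and then cut the graph into pieces. The degree reduction is related to the sparsifiers of Solomon (2018). The cutting extends the shifting technique of Baker (1994) and is due to Klein et al. (1993).

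We use their theorem in the following form. Start with a $K_h$-minor-free graph and an integer $L$. In each of $h$ rounds, run a breadth-first search in every current component. Delete the edges between levels $i$ and $i+1$ for all $i$ in one residue class modulo $L$. At the end, any two vertices of a component are at distance $O_h(L)$ in the original graph.

**Lemma 3.** *For every admissible $\mathcal G$ and $\varepsilon>0$, there is a $k$ with the following property. A bipartite instance $I$ with scenario graphs in $\mathcal G$ can be transformed in polynomial time into a $k$-small such instance $I'$ with $\mathrm{OPT}(I')\ge(1-\varepsilon)\mathrm{OPT}(I)$. From any solution of $I'$, one can find in polynomial time a solution of $I$ with at least $1-\varepsilon$ times its value.*

**Proof.** If the components have bounded size, split each scenario into its components. Otherwise $\mathcal G$ excludes a $K_h$ minor and is closed under attaching pendant edges. Its members are then $b$-degenerate for a constant $b$ (Mader, 1967). Orient each $G^s$ so that all in-degrees are at most $b$. Let $n\ge2/\varepsilon$ be prime, and put $\Delta=3bn^5$.

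At each vertex $v$ with more than $\Delta$ outgoing edges, keep the $\Delta$ heaviest and delete the others. Attach a new pendant edge to $v$, with the weight of the lightest kept edge. New edges have first-stage weight zero, so we may assume that first-stage matchings avoid them.

The resulting graph $\tilde G^s$ lies in $\mathcal G$ and has maximum degree at most $\Delta+b+1$. Let $\tilde I$ be the resulting instance. In any matching, a deleted edge can be replaced by the pendant edge at its tail. Hence $\mathrm{OPT}(\tilde I)\ge\mathrm{OPT}(I)$.

Apply the cutting procedure to $\tilde G^s$ with $L=\lceil h/\varepsilon\rceil$, using one uniformly random residue in each round. Each edge is deleted with probability at most $\varepsilon$. Since degrees are bounded, the components have at most $k$ vertices for a constant $k$. Let $I'$ have one scenario for each $s$, each of the $L^h$ choices of residues and each component, with weights divided by $L^h$. The value of any first-stage matching in $I'$ is between $1-\varepsilon$ and 1 times its value in $\tilde I$.

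It remains to convert a first-stage matching $\tilde M$ of $\tilde I$ into one of $I$. Obtain $M$ by deleting each edge of $\tilde M$ with probability $1/n$, pairwise independently.

Fix $s$ and an optimal matching $M^s$ in $\tilde G^s-V(\tilde M)$. For the analysis, let each vertex $v$ whose new pendant edge lies in $M^s$ independently *pick* a uniformly random set of $n^2$ of its $\Delta$ out-neighbors. Call an edge of $M^s$ *spoiled* in any of these cases:

- one of its ends is picked;
- it is the new pendant edge at $v$, and a pick of $v$ is also picked by another vertex;
- it is the new pendant edge at $v$, and $M$ covers all picks of $v$.

A given vertex is picked with probability at most $bn^2/\Delta$. The first two cases therefore have total probability at most $(2+n^2)bn^2/\Delta\le1/n$. The picks of $v$ lie on one side, so no edge of $\tilde M$ covers two of them. By Chebyshev's inequality, the third case has probability at most $1/n$.

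Discard the spoiled edges. Replace each remaining new pendant edge by an edge to a pick that $M$ does not cover. This does not decrease its weight, and the result is a matching in $G^s-V(M)$. Thus the expected value of $M$ in $I$ is at least $1-2/n$ times the value of $\tilde M$ in $\tilde I$. Enumerating a pairwise independent sample space of polynomial size makes the conversion deterministic. □

### 3.2. The approximation threshold

Let $\gamma_{k,D}$ be the infimum of $\Gamma^*/z$ over all $k$-small instances with $\mathrm{OPT}>0$ and scenario graphs in $\mathcal G$, and all simplified relaxed solutions satisfying (2). Define

$$\alpha(\mathcal G)=\inf_{k\ge2,\ D\ge20k}\Big(\gamma_{k,D}+\frac{50k}{D}\Big).\tag{6}$$

**Proof of Theorem 1.** Write $\alpha=\alpha(\mathcal G)$. The example in Section 2.3 gives $\gamma_{2,D}\le\frac45$ for all $D$, so $\alpha\le\frac45$. The bound $\alpha\ge\frac34$ is Corollary 1 in Section 4.

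For (a), (6) gives $\gamma_{k,D}\ge\alpha-50k/D$ for all $k$ and $D$. By (2) and Theorem 4, Algorithm 1 attains factor $\alpha-(50k+2)/D$ on $k$-small instances with scenario graphs in $\mathcal G$. Apply Lemma 3 with error $\varepsilon/3$, which fixes $k$. Then choose $D$ large enough that $(50k+2)/D\le\varepsilon/3$.

For (b), choose $k$, $D$, an instance and a relaxed solution with $\Gamma^*/z+50k/D<\alpha+\varepsilon$. By (2), $\Gamma^*\le\mathrm{OPT}\le2z$. The ratio of the two bounds in Theorem 3 is therefore at most

$$\frac{\Gamma^*/z+6/D}{1-10k/D}\le\Big(\frac{\Gamma^*}z+\frac6D\Big)\Big(1+\frac{20k}D\Big)\le\frac{\Gamma^*}z+\frac{50k}D<\alpha+\varepsilon.$$

A factor $\alpha+\varepsilon$ algorithm would distinguish the two cases of the unique game. □

## 4. Explicit approximation factors

The next lemma places no restriction on the bipartite scenario graph. Its proof adapts the reduction to forests and the induction over stars used by Pollner et al. (2025). Here vertices on both sides may be missing.

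**Lemma 4.** *Let $y$ be a fractional matching, and let $q\in[0,1]^V$ satisfy $q_v\ge\frac14+\frac34y(\delta(v))$ for all $v$. Then $Q_s(q)\ge\frac34p_sd^sy$.*

**Proof.** Replace $y$ by an optimal vertex of $\{y'\ge0\mid y'(\delta(v))\le y(\delta(v))\ \forall v\}$. Its support is a forest, which we root. Put $a=\frac34y$, and let each $v$ be present independently with probability $q_v$.

We build a matching on the present vertices that contains each edge $e$ with probability exactly $a_e$. We work upwards from the leaves. The decisions within a subtree depend only on that subtree.

Call a vertex *open* if it is present and is not matched to one of its children. Consider a vertex $v$ whose children have been processed. Each child $u$ is open with probability at least $\frac14+a_{uv}$. These events are independent of each other and of the presence of $v$.

We must assign probability mass $a_{uv}$ to each child $u$, taken from outcomes in which $v$ is present and $u$ is open. By the max-flow min-cut theorem, this is possible if every nonempty set $S$ of children satisfies

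$$a(S):=\sum_{u\in S}a_{uv}\le q_v\Big(1-\prod_{u\in S}\big(\tfrac34-a_{uv}\big)\Big).\tag{7}$$

Let $t=|S|$. The inequality of arithmetic and geometric means gives

$$\big(\tfrac14+a(S)\big)\prod_{u\in S}\big(\tfrac34-a_{uv}\big)\le\Big(\frac{3t+1}{4t+4}\Big)^{t+1}\le\frac14.$$

Indeed, the middle expression equals $\frac14$, $(\frac7{12})^3$ and $(\frac58)^4$ for $t=1,2,3$, and it is less than $(\frac34)^5$ for $t\ge4$. Since $q_v\ge\frac14+a(S)$, inequality (7) follows. □

**Corollary 1.** *For every admissible class, $\alpha(\mathcal G)\ge\frac34$.*

**Proof.** Use the constant rule $h_{\tau,e}=\frac34\bar x_e$. For each $s$, draw $\omega$ from $\bar\mu$, and let $y^s$ be the mean indicator vector of an optimal matching on the vertices of $V_s$ with label 1. By Lemma 2(a), $y^s(\delta(v))\le1-\bar x(\delta(v))$. Lemma 4, Lemma 2(b) and (2) now give

$$\Gamma^*\ge\tfrac34\big(z-(2k+3)\mathrm{OPT}/D\big)\ge\big(\tfrac34-7k/D\big)z.$$

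The claim follows from (6). □

**Proof of Theorem 2.** The hardness statement was proved in Section 2.3.

Let $(x,y^1,\ldots,y^r)$ be an optimal solution of the linear relaxation of (1), with value $z_{LP}$. As before, we can make the support of $x$ a forest without decreasing $cx$ or increasing any vertex load. Lemma 4 gives $F(\frac34x)\ge\frac34z_{LP}$. Rounding $\frac34x$ by Lemma 1 attains factor $\frac34$ in expectation.

If every scenario graph is a matching, split the scenarios into single edges. Put $q_v=1-x(\delta(v))$. For each scenario edge $uv$,

$$y^s_{uv}\le\min\{q_u,q_v\}\le q_uq_v+\tfrac14.$$

Hence $F(x)\ge z_{LP}-z_2/4$. Round $x$ deterministically by Lemma 1, and compare the result with the empty first stage. The better of the two has value at least $\frac45F(x)+\frac15z_2\ge\frac45z_{LP}$. □

## 5. Conclusions

Assuming the UGC, we have characterized the approximation threshold of two-stage stochastic bipartite matching for every admissible class of scenario graphs. One algorithm approaches it for all of these classes. Its running time grows very rapidly with the accuracy, so the algorithms of Section 4 are the ones suited to computation.

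Three questions remain open. We have not evaluated the constant (6) in closed form for forests or planar graphs. For unrestricted bipartite scenarios, our results place the best factor only between $\frac34$ and $\frac45$, because the cutting step of Lemma 3 fails on expanders. Finally, the $\frac45$ hardness bound holds for general graphs, but our algorithms rely on bipartiteness.
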